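# A Short Consistency Proof for the Logistic Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meier, van de Geer and Bühlmann stated a probability inequality for the prediction error of the logistic Group Lasso. It concerns group-sparse, possibly misspecified models with bounded random predictors, a non-singular inner product matrix and target probabilities away from zero and one. Their statement needs a correction: the number $\lambda$ in its conditions and conclusion has to enter the penalty as $\sqrt{n\lambda}$. For uncentered predictors, the inner product matrix must also include the intercept. We give a counterexample for each point. We then prove the corrected inequality under the original conditions on $\lambda$ and the sparsity, with explicit constants and a smaller tail bound. The loss is bounded below by a product of two linear functions before any average is taken. One scalar Chernoff calculation then controls the score, the curvature and the empirical normalization together. No empirical process theory, cone condition or empirical restricted eigenvalue is needed.

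**Keywords:** Consistency, Convexity, Group variable selection, High-dimensional logistic regression, Penalized likelihood, Random design.

## 1 Introduction

The Group Lasso (Yuan and Lin, 2006) replaces the absolute values in the Lasso penalty (Tibshirani, 1996) by Euclidean norms of blocks of coefficients. For a logistic log-likelihood $\ell$ based on $n$ observations and $G$ groups of sizes $df_1,\dots,df_G$, it minimizes

$$-\ell(\beta)+\mu\sum_{g=1}^G\sqrt{df_g}\,\|\beta_g\|_2 .$$

Meier *et al.* (2008, Section 2.4) stated that its squared prediction error is of order $(1+N_0)\log(G)/n$, under regularity and sparsity conditions. Here $N_0$ is the number of active groups, and $G$ may far exceed $n$. They outlined a proof based on van de Geer (2003) and Tarigan and van de Geer (2006). Related bounds have been proved with empirical process methods (van de Geer, 2008; Bühlmann and van de Geer, 2011; Blazère *et al.*, 2014), with restricted strong convexity (Negahban *et al.*, 2012), and with self-concordance or similar control of the Hessian (Bach, 2010; Huang and Zhang, 2012; Kwemou, 2016).

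This article gives a complete proof that relies on none of these results. It consists of a tail bound for one random matrix and a lower bound for the objective function on one ball. It covers random design, misspecification, the unpenalized intercept and the data-dependent orthonormalization of the groups.

The result we prove differs from the printed statement, which is false if read literally. That statement uses one symbol for the multiplier $\mu$ and for a quantity $\lambda$ that may be of order $\log G$. We take $\mu=\sqrt{n\lambda}$, the scale familiar from van de Geer (2008). We also count the intercept among the predictors in the eigenvalue assumption, which makes no difference for centered predictors. All other assumptions, the probability inequality and the resulting rates are retained.

Section 2 contains the theorem, the two counterexamples and a comparison with earlier proofs. Section 3 treats approximate sparsity and Gaussian regression, and Section 4 is a brief discussion. The proofs are collected in the Appendix, where A.1 and A.2 form the entire proof of the theorem.

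## 2 Logistic Group Lasso

### 2.1 Model Setup

Let $(\boldsymbol x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\boldsymbol x,y)$, where $y\in\{0,1\}$. The vector $\boldsymbol x$ consists of groups $x_g\in\mathbb R^{df_g}$, $g=0,\dots,G$, with $G\ge1$. Group $0$ is the constant $x_0=1$. Put $D=\max_g df_g$ and $\psi(s)=\log(1+e^s)$. The linear predictor, the model probability and the loss are

$$\eta_\beta(\boldsymbol x)=\boldsymbol x^T\beta,\qquad p_\beta=\psi'(\eta_\beta),\qquad \gamma_\beta=\psi(\eta_\beta)-y\,\eta_\beta .$$

Write $R(\beta)$ for the expectation of $\gamma_\beta$ and $R_n(\beta)$ for its sample mean.

Let $X_g$ be the $n\times df_g$ design matrix of group $g$. The estimator $\widehat\beta_\mu$ is any minimizer of the convex function $S_\mu$ given by

$$\frac{S_\mu(\beta)}{n}=R_n(\beta)+\frac{\mu}{n}J(\beta),\qquad J(\beta)=\sum_{g=1}^G\sqrt{df_g}\;\frac{\|X_g\beta_g\|_2}{\sqrt n}.$$

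This is the estimator of Meier *et al.* (2008), who rescale each block to $X_g^TX_g=nI$, solve the problem of Section 1 and transform back.

The target $\beta^0$ is a minimizer of $R$, and $N_0$ counts the groups $g\ge1$ with $\beta^0_g\ne0$. The model need not be correct. For bounded predictors, $\nabla R(\beta^0)=0$ reads

$$\mathbb E\big[\{p_{\beta^0}(\boldsymbol x)-y\}\,\boldsymbol x\big]=0. \tag{1}$$

With $\Sigma=\mathbb E[\boldsymbol x\boldsymbol x^T]$, the prediction error is

$$d^2(\eta_\beta,\eta_{\beta^0})=\mathbb E\,|\eta_\beta(\boldsymbol x)-\eta_{\beta^0}(\boldsymbol x)|^2=(\beta-\beta^0)^T\Sigma(\beta-\beta^0).$$

### 2.2 Consistency

We keep the labels of the original assumptions.

(A1) For some $0<\epsilon\le1/2$, we have $\epsilon\le p_{\beta^0}(\boldsymbol x)\le1-\epsilon$ for all $\boldsymbol x$.

(A2) The smallest eigenvalue $\nu^2$ of $\Sigma$ is positive.

(A3) For all $g$ and $\boldsymbol x$, we have $\mathbb E[x_gx_g^T]=I_{df_g}$ and $\|x_g\|_2^2\le nL_n^2$.

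(A4) $C_1(1+N_0^2)L_n^2\log G\le c_1$ and $C_1\log G\le\lambda\le \dfrac{c_1}{(1+N_0^2)L_n^2}$.

**Theorem 2.1.** *Set*

$$C_1=1024,\qquad c_1=\Big(\frac{\epsilon\nu^2}{150D}\Big)^2,\qquad c_2=\frac{600D}{\epsilon^2\nu^2}.$$

*Assume (A1)–(A4) and let $\mu=\sqrt{n\lambda}$. With probability at least $1-12e^{-\lambda/512}$, the function $S_\mu$ has a minimizer and every minimizer satisfies*

$$d^2(\eta_{\widehat\beta_\mu},\eta_{\beta^0})<c_2\frac{(1+N_0)\lambda}{n}.$$

In particular we obtain the inequality of Meier *et al.* (2008),

$$\mathbb P\Big[d^2(\eta_{\widehat\beta_\mu},\eta_{\beta^0})\ge c_2\frac{(1+N_0)\lambda}{n}\Big]\le C_2\Big\{\log(n)\exp\Big(-\frac{\lambda}{C_3}\Big)+\exp\Big(-\frac1{C_4L_n^2}\Big)\Big\}, \tag{2}$$

with the universal constants $C_2=18$, $C_3=512$ and $C_4=1$. Indeed, $18\log n>12$ for $n\ge2$. For $n=1$ the right side exceeds one, because $L_1\ge1$.

For the rates, fix $\epsilon$, $\nu$ and $D$, let $G\to\infty$ and take $\lambda\asymp\log G$ subject to (A4). The error is $O_P(\log(G)/n)$ when $N_0$ is bounded. It is $O_P(\sqrt{\log(G)/n})$ when $L_n^2=O(1/n)$ and $N_0$ has the largest admissible order, $\sqrt{n/\log G}$. These are the two rates announced in that paper. Its requirement $G\gg\log n$ is no longer needed.

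The proof has one probabilistic ingredient. Put $K=\sqrt n\,L_n$ and

$$\boldsymbol z=\begin{pmatrix}p_{\beta^0}(\boldsymbol x)-y\\ \boldsymbol x/K\end{pmatrix},\qquad \Delta=\frac1n\sum_{i=1}^n\boldsymbol x_i\boldsymbol z_i^T-\mathbb E[\boldsymbol x\boldsymbol z^T].$$

The first coordinate of $\boldsymbol z$ is an extra group of size one, and the others are grouped like $\boldsymbol x$. For any grouped vector $a$, let

$$\Omega(a)=\sum_g\sqrt{df_g}\,\|a_g\|_2,$$

where the sum runs over all its groups, including the intercept.

**Lemma 2.1.** *Assume (A3) and let $0<u\le2/K$. With probability at least $1-12G^2e^{-nu^2/4}$,*

$$|a^T\Delta b|\le u\,\Omega(a)\,\Omega(b)\quad\text{for all }a,b. \tag{3}$$

The lemma suffices because, near $\beta^0$, the increment $\gamma_{\beta^0+\delta}-\gamma_{\beta^0}$ is at least a product $(\boldsymbol x^T\delta)(\boldsymbol z^Tb)$ with $\Omega(b)\le2$. The mean of this product is a multiple of the prediction error. Its sampling error is at most $2u\,\Omega(\delta)$, which is absorbed when the penalty is added.

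### 2.3 The Penalty Scale and the Intercept

Inequality (2) was originally written with $\mu=\lambda$. Such a penalty can be too weak to suppress pure noise.

**Proposition 2.1.** *Let $G=\lfloor n^{1/3}\rfloor$, and let $x_1,\dots,x_G$ and $2y-1$ be independent and uniform on $\{-1,1\}$. If $0<\mu=o(\sqrt n)$, then with probability tending to one a minimizer of $S_\mu$ exists and every minimizer has $d^2(\eta_{\widehat\beta_\mu},\eta_{\beta^0})\ge G/n$.*

In this example $N_0=0$, $\epsilon=1/2$, $\nu=D=1$ and $L_n^2=1/n$. Take $\mu=\lambda=A\log G$ with a fixed $A\ge C_1$. Whatever the constants are, (A4) holds for large $n$, the left side of (2) tends to one, and the right side tends to zero.

The original (A2) does not mention the intercept. For centered predictors, including it leaves $\nu$ unchanged. For uncentered predictors it cannot be left out.

**Proposition 2.2.** *Let $\mu>0$ and $0<\alpha<\min\{1/2,\mu/(3n)\}$, and let $\xi$ be uniform on $\{-1,1\}$. Take $G=1$, $x_1=\sqrt{1-\alpha^2}+\alpha\xi$ and $\mathbb P[y=1\mid\xi]=\psi'(\xi)$. Whenever both labels occur in the sample, $S_\mu$ has a minimizer with $d^2(\eta_{\widehat\beta_\mu},\eta_{\beta^0})\ge1$.*

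Here (A1) and (A3) hold with $\epsilon=1/4$ and $L_n^2=2/n$, and $N_0=1$. The inner product matrix without the intercept is $\mathbb E[x_1^2]=1$. An eigenvalue bound for that matrix therefore gives no consistency, at any positive penalty level.

### 2.4 Comparison with Other Proofs

The empirical process approach centers the loss first and uses curvature only for its expectation. It must then bound the supremum of a nonlinear process. For the Lasso, van de Geer (2008) does so by symmetrization, contraction and Bousquet's inequality. She then iterates a localization step and adjusts the argument for estimated weights. Bühlmann and van de Geer (2011) shorten the localization but keep the empirical process tools. Blazère *et al.* (2014) treat groups along similar lines, with constants that also depend on a bound for the norm of $\beta^0$.

The closest elementary arguments are those of Bach (2010), Huang and Zhang (2012) and, for groups, Kwemou (2016). They bound the score, place the error in a cone, apply a curvature bound with an exponential factor, and solve the resulting nonlinear inequality. A restricted eigenvalue condition, or a relative of it, is assumed for the observed design. To reach Theorem 2.1 this way, one must also derive that condition from (A2), control the random normalization, and return from the empirical to the population norm. See Tan (2020) and Ostrovskii and Bach (2021) for random design analyses of this type with the $\ell_1$-penalty.

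Our proof bounds the loss first and centers afterwards, so no nonlinear process arises. The mean of the lower bound already involves $\Sigma$, so there is no cone, no transfer of eigenvalues and no conversion of the prediction norm. The curvature constant is fixed, and one inequality gives existence, localization and the rate.

The individual devices have precedents:

- Localization by convexity is used by van de Geer (2003, 2008) and, in the boundary form adopted here, by Rothman *et al.* (2008) and Ravikumar *et al.* (2010).
- A quadratic lower bound for the logistic loss on an $\ell_1$-ball appears in Agarwal *et al.* (2012). The inequality $|\psi'''|\le\psi''$ is the basis of Bach (2010).
- Entrywise comparison of inner product matrices is used by van de Geer and Bühlmann (2009). Loh and Wainwright (2015) absorb a squared $\ell_1$-error into the penalty on a ball.
- The hyperbolic cosine of a norm is a classical tool for tail bounds (Pinelis, 1994).

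Our contribution is to organize the proof around the single matrix $\Delta$, which makes the other steps unnecessary.

## 3 Extensions

Remarks 2.3 and 2.4 of Meier *et al.* (2008) mention two variants without precise statements. The same proof gives a version of each.

### 3.1 Approximate Sparsity

**Proposition 3.1.** *Let $\beta^*$ be a fixed vector with $N_*$ non-zero penalized groups and $d^2(\eta_{\beta^*},\eta_{\beta^0})\le(1+N_*)\lambda/n$. Assume (A1)–(A4) with $\beta^0,N_0,c_1$ replaced by $\beta^*,N_*,c_1/4$, and let $\mu=\sqrt{n\lambda}$. With probability at least $1-12e^{-\lambda/512}$,*

$$d^2(\eta_{\widehat\beta_\mu},\eta_{\beta^0})<2c_2\frac{(1+N_*)\lambda}{n}.$$

### 3.2 Gaussian Regression

**Proposition 3.2.** *Let $y=\boldsymbol x^T\beta^0+w$, where $w$ is standard normal and independent of $\boldsymbol x$, and use the loss $\gamma_\beta=(y-\boldsymbol x^T\beta)^2/2$. Under (A2)–(A4) and for $\mu=\sqrt{n\lambda}$, the conclusion of Theorem 2.1 holds, with $\epsilon=1/2$ in the constants.*

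## 4 Discussion

With the penalty scale corrected and the intercept included in (A2), the consistency inequality follows from Taylor's formula, convexity and a scalar exponential moment. The argument has two limits. It uses the curvature of the loss at each observation, so it does not cover hinge loss. It also requires $N_0^2L_n^2\lambda$ to be small. This is already part of (A4), but under further assumptions, such as sub-Gaussian design, restricted strong convexity allows more active groups (Negahban *et al.*, 2012).

## A Appendix

### A.1 Proof of Lemma 2.1

By (A3), each coordinate of $\boldsymbol x$ is bounded by $K$ and has second moment one, and each coordinate of $\boldsymbol z$ is bounded by one. Every entry $V$ of $\boldsymbol x\boldsymbol z^T$ thus has $|V|\le K$ and $\mathbb EV^2\le1$. For $\theta=\pm u/2$ we have $|\theta V|\le1$. Since $e^s\le1+s+s^2$ on $[-1,1]$,

$$\mathbb E\,e^{\theta V}\le1+\theta\,\mathbb EV+\theta^2\le e^{\theta\,\mathbb EV+\theta^2}. \tag{4}$$

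By independence of the observations, every entry of $\Delta$ satisfies $\mathbb E\cosh(nu\Delta_{jk}/2)\le e^{nu^2/4}$.

Let $\rho_{gh}$ be the root mean square of the entries in block $(g,h)$ of $\Delta$. The function $s\mapsto\cosh\sqrt s$ is convex on $[0,\infty)$, being a power series with positive coefficients. Jensen's inequality for the average over the block therefore gives $\mathbb E\cosh(nu\rho_{gh}/2)\le e^{nu^2/4}$. By Markov's inequality,

$$\mathbb P[\rho_{gh}>u]\le\frac{e^{nu^2/4}}{\cosh(nu^2/2)}\le2e^{-nu^2/4}.$$

There are $(G+1)(G+2)\le6G^2$ blocks. So with the stated probability, every block $(g,h)$ has Frobenius norm at most $u\sqrt{df_g\,df_h}$. The Cauchy–Schwarz inequality in each block yields (3). ∎

### A.2 Proof of Theorem 2.1

We may assume $\lambda>0$. Put $t=\mu/n=\sqrt{\lambda/n}$, $m=D(1+N_0)$ and $\kappa=\epsilon/12$. Note that $\nu\le1$, since $\Sigma$ has unit diagonal. By (A4) and $(1+N_0)^2\le2(1+N_0^2)$,

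$$mKt\le D\sqrt{2c_1}<\frac{\kappa\nu^2}{8}<1. \tag{5}$$

Hence Lemma 2.1 applies with $u=t/8$. Its exceptional probability is at most $12G^2e^{-\lambda/256}\le12e^{-\lambda/512}$, because $\lambda\ge1024\log G$.

From now on, suppose that (3) holds. Consider any $\delta$ in the ball $\Omega(\delta)\le1/K$, and write $d=(\delta^T\Sigma\delta)^{1/2}$.

*The loss.* We have $|\boldsymbol x^T\delta|\le K\Omega(\delta)\le1$. Moreover $\psi''(\eta_{\beta^0})\ge\epsilon/2$ by (A1), and $|(\log\psi'')'|=|1-2\psi'|\le1$. Thus $\psi''\ge\epsilon/(2e)\ge2\kappa$ within distance one of $\eta_{\beta^0}$. Taylor's formula gives

$$\gamma_{\beta^0+\delta}-\gamma_{\beta^0}\ge(\boldsymbol x^T\delta)\big(p_{\beta^0}-y+\kappa\,\boldsymbol x^T\delta\big)=(\boldsymbol x^T\delta)(\boldsymbol z^Tb),\qquad b=\begin{pmatrix}1\\ \kappa K\delta\end{pmatrix}. \tag{6}$$

The right side has mean $\kappa d^2$ by (1), and $\Omega(b)\le1+\kappa\le2$. Averaging over the sample and using (3),

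$$R_n(\beta^0+\delta)-R_n(\beta^0)\ge\kappa d^2+\delta^T\Delta b\ge\kappa d^2-\frac t4\,\Omega(\delta). \tag{7}$$

*The penalty.* Apply (3) to the vectors $a$ and $(0,Ka^T)^T$, where $a$ equals $v$ in group $g$ and vanishes elsewhere. With (5), this gives

$$\Big|\frac{\|X_gv\|_2^2}{n}-\|v\|_2^2\Big|\le uKD\|v\|_2^2\le\frac18\|v\|_2^2 .$$

So $\|X_gv\|_2/\sqrt n$ lies between $\frac12\|v\|_2$ and $\frac32\|v\|_2$.

Let $\delta_{\mathcal I}$ be the part of $\delta$ belonging to the intercept and the active groups of $\beta^0$. It has at most $m$ coordinates, so $\Omega(\delta_{\mathcal I})\le\sqrt m\,\|\delta\|_2\le\sqrt m\,d/\nu$ by Cauchy–Schwarz and (A2). Using $\beta_g^0=0$ on the inactive groups and the triangle inequality on the active ones,

$$J(\beta^0+\delta)-J(\beta^0)\ge\frac12\{\Omega(\delta)-\Omega(\delta_{\mathcal I})\}-\frac32\Omega(\delta_{\mathcal I})\ge\frac12\Omega(\delta)-\frac{2\sqrt m}{\nu}\,d. \tag{8}$$

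*Conclusion.* Let $F(\delta)=\{S_\mu(\beta^0+\delta)-S_\mu(\beta^0)\}/n$. Add $t$ times (8) to (7) and complete the square. Throughout the ball,

$$F(\delta)\ \ge\ \kappa d^2+\frac t4\Omega(\delta)-\frac{2t\sqrt m}{\nu}\,d\ \ge\ \frac\kappa2d^2+\frac t4\Omega(\delta)-\frac{2mt^2}{\kappa\nu^2}. \tag{9}$$

By (5), the right side is positive on the boundary $\Omega(\delta)=1/K$. Since $F$ is convex and $F(0)=0$, it is positive everywhere outside the ball as well. The continuous function $F$ therefore attains its minimum, and all minimizers lie in the ball. At each of them $F\le0$, so (9) gives

$$d^2\le\frac{4mt^2}{\kappa^2\nu^2}=\frac{576D}{\epsilon^2\nu^2}\cdot\frac{(1+N_0)\lambda}{n}<c_2\frac{(1+N_0)\lambda}{n}.\qquad ∎$$

### A.3 Proof of Proposition 2.1

Here $\beta^0=0$, $\Sigma=I$ and $J(\beta)=\sum_{g\ge1}|\beta_g|$. With probability tending to one, both labels occur. Then the sublevel sets of $S_\mu$ are bounded, since the penalty bounds $\beta_1,\dots,\beta_G$ and the loss then bounds the intercept. So a minimizer exists.

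At any minimizer, the subgradient conditions give $\|\nabla R_n(\widehat\beta_\mu)\|_2\le\sqrt G\,\mu/n$. The Hessian of $R_n$ lies between $0$ and $\widehat\Sigma/4$, where $\widehat\Sigma=n^{-1}\sum_i\boldsymbol x_i\boldsymbol x_i^T$. Hence

$$\|\nabla R_n(0)\|_2\le\frac{\sqrt G\,\mu}{n}+\frac14\|\widehat\Sigma\|_{\mathrm{op}}\,\|\widehat\beta_\mu\|_2 . \tag{10}$$

The expected squared Frobenius norm of $\widehat\Sigma-I$ is at most $(G+1)^2/n\to0$, so $\|\widehat\Sigma\|_{\mathrm{op}}=1+o_P(1)$.

The vector $(1-2y)\boldsymbol x$ is uniform on $\{-1,1\}^{G+1}$. Therefore $4n\|\nabla R_n(0)\|_2^2$ is a sum of $G+1$ independent variables with mean one and variance at most two. By Chebyshev's inequality, the left side of (10) is $\{1/2+o_P(1)\}\sqrt{G/n}$.

Since $\mu=o(\sqrt n)$, (10) yields $d(\eta_{\widehat\beta_\mu},\eta_{\beta^0})=\|\widehat\beta_\mu\|_2\ge\{2-o_P(1)\}\sqrt{G/n}$. ∎

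### A.4 Proof of Proposition 2.2

Consider the point with $\beta_1=0$ and $\psi'(\beta_0)=\bar y$. There $\partial R_n/\partial\beta_0=0$ and

$$\Big|\frac{\partial R_n}{\partial\beta_1}\Big|=\Big|\frac\alpha n\sum_{i=1}^n(\bar y-y_i)\xi_i\Big|\le\alpha<\frac{\mu}{3n}\le\frac\mu n\cdot\frac{\|X_1\|_2}{\sqrt n},$$

because $x_1\ge(\sqrt3-1)/2>1/3$. The subgradient conditions hold, so this point minimizes $S_\mu$. Its linear predictor is the constant $\beta_0$, whereas $\eta_{\beta^0}=\xi$. Thus $d^2=1+\beta_0^2\ge1$. ∎

### A.5 Proof of Proposition 3.1

Repeat A.2 with $\beta^*$ in place of $\beta^0$, also in the definition of $\boldsymbol z$, and with $m=D(1+N_*)$. Lemma 2.1 is unaffected. By (1), the mean of the right side of (6) gains the term $\mathbb E[(p_{\beta^*}-p_{\beta^0})\,\boldsymbol x^T\delta]$. Since $\psi''\le1/4$, Cauchy–Schwarz bounds its absolute value by $t\sqrt m\,d/4$.

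As $2+1/4\le2\sqrt2$ and $\nu\le1$, inequality (9) holds with $2m$ in place of $m$. So does (5), because $c_1$ has been divided by four. We obtain $d(\eta_{\widehat\beta_\mu},\eta_{\beta^*})\le34\,t\sqrt m/(\epsilon\nu)$.

By assumption, $d(\eta_{\beta^*},\eta_{\beta^0})\le t\sqrt m\le\frac12t\sqrt m/(\epsilon\nu)$. The triangle inequality and $34.5^2<1200$ finish the proof. ∎

### A.6 Proof of Proposition 3.2

Replace $p_{\beta^0}-y$ by $-w$ throughout. Then (1) holds by independence, and (6) holds because $\kappa\le1/2$. In A.1 only the entries $V=-wU$ change, where $U$ is a coordinate of $\boldsymbol x$. They have mean zero. Since $\theta^2U^2\le1$,

$$\mathbb E\,e^{\theta V}=\mathbb E\,e^{\theta^2U^2/2}\le1+\theta^2\,\mathbb EU^2=1+\theta^2 .$$

Hence (4) remains valid, and the rest of A.1 and A.2 applies unchanged. ∎
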